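# A Short Proof of Strong Duality for the Trust-Region Type Relaxation of the Homogeneous Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**AMS Subject Classifications:** 90C20, 90C22, 90C46, 15A42

**Key words:** Lagrangian duality, quadratic assignment problem, trust region constraint, Hoffman-Wielandt inequality.

## Abstract

Let $A$ and $B$ be real symmetric matrices of order $n$. Minimizing $\operatorname{tr}AXBX^T$ subject to $XX^T\preceq I$ is in general a nonconvex problem. Anstreicher, Chen, Wolkowicz and Yuan proved that it has no Lagrangian duality gap once the redundant constraint $X^TX\preceq I$ is included, and that both optimal values are attained. Their proof combines eigenvalue inequalities, linear programming duality and a rearrangement lemma.

We prove the same theorem from the spectral theorem alone, by writing down optimal multipliers. They are obtained by cutting a telescoping double sum along its diagonal. The generalized Hoffman-Wielandt inequality, an ingredient of the original proof, becomes a corollary, as do the necessary and sufficient optimality conditions.

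## 1 Introduction

A feasible point and a feasible set of multipliers with equal objective values certify each other's optimality, whether or not the problem is convex. The most direct way to prove strong duality is therefore to exhibit such a pair. In this paper we do so for the problem

$$\min\ \operatorname{tr}AXBX^T\quad\text{s.t.}\quad XX^T\preceq I, \tag{1}$$

where $A$ and $B$ are arbitrary real symmetric $n\times n$ matrices. They may be indefinite or singular, and may have repeated eigenvalues.

Strong duality for (1), with the redundant constraint $X^TX\preceq I$ also dualized, is the main theorem of Anstreicher, Chen, Wolkowicz and Yuan [2, Theorem 6]. The results below are theirs, apart from the orthogonal case, which is from [3]. What we contribute is a shorter proof, with formulas for the multipliers.

### 1.1 Background

#### 1.1.1 Quadratic Assignment Problem and Relaxations

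The homogeneous symmetric *quadratic assignment problem*, QAP, asks for the minimum of $\operatorname{tr}AXBX^T$ over permutation matrices. Allowing all orthogonal matrices gives the eigenvalue bound of Finke, Burkard and Rendl [8]. Allowing all contractions gives (1), which was studied by Karisch, Rendl and Wolkowicz [10].

Homogeneity matters here. With a linear term in the objective there can be a duality gap [13], and over the orthogonal matrices a linear term of rank one already makes the problem NP-hard [6].

#### 1.1.2 Earlier Proofs and Related Ideas

The proof in [2] computes the two optimal values separately.

* For the primal value, the eigenvalues of $XBX^T$ are bounded using the Courant-Fischer theorem, Sylvester's law of inertia and a perturbation argument. The Hoffman-Wielandt inequality is then applied.
* For the dual value, the problem is diagonalized and reduced to a linear program. Linear programming duality and integrality turn this into a problem over permutations, which is solved by an interchange lemma with nine sign cases.

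One can shorten that argument by quoting Egerváry's min-max theorem for weighted bipartite matching [7], but the existence of the multipliers is then left to that theorem. We keep the diagonalization from [2, 3] and the primal solution from [2]. All the other steps are replaced by Lemma 2 below, whose proof is one splitting of a sum.

The ideas behind the lemma are classical. It is a discrete form of Young's inequality, in which a rectangle is covered by the regions on the two sides of a monotone curve. The expansion into 0-1 blocks that we use is familiar for monotone anti-Monge matrices [5]. The closest argument we know is that of Bourin [4, Lemma 1.3], who proves a rearrangement inequality by expanding two monotone vectors in step vectors and asking which of two steps is longer.

The vectors in the lemma are also dual variables for the northwest corner rule [9]. For recursions and formulas for such variables in Monge transportation problems, where their signs are unrestricted, see [11, 12]. The advantage of writing them as double sums is that feasibility, nonnegativity and complementary slackness can all be read off at once. None of the results cited here is used in our proofs.

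### 1.2 Outline

Section 2 recalls the orthogonal relaxation. Section 3 contains the proof of strong duality for (1), which consists of the identity (3), Lemma 2 and the proof of Theorem 3. We then deduce the generalized Hoffman-Wielandt inequality and recover the orthogonal case. Section 3.1 derives the optimality conditions.

### 1.3 Notation

All matrices are real. For symmetric $P$ and $Q$, we write $P\preceq Q$ when $Q-P$ is positive semidefinite. The diagonal matrix with diagonal $v$ is $\operatorname{Diag}(v)$, and $\operatorname{vec}(X)$ stacks the columns of $X$. We set $\xi_+:=\max\{\xi,0\}$, and apply this entrywise to vectors.

Throughout, we fix spectral decompositions

$$A=V\operatorname{Diag}(\sigma)V^T,\quad \sigma_1\ge\dots\ge\sigma_n,\qquad\quad B=U\operatorname{Diag}(\lambda)U^T,\quad \lambda_1\le\dots\le\lambda_n,$$

where $V$ and $U$ are orthogonal, with columns $v_i$ and $u_j$. Note that the two orders are opposite.

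For symmetric $S$ and $T$, let

$$H(S,T):=(B\otimes A)+(I\otimes S)+(T\otimes I),$$

so that

$$H(S,T)\operatorname{vec}(X)=\operatorname{vec}(AXB+SX+XT). \tag{2}$$

## 2 Orthogonal Relaxation

The model for the theorem of [2] is an earlier result of Anstreicher and Wolkowicz. It concerns the problem

$$\text{QAPO}\qquad \min\ \operatorname{tr}AXBX^T\quad\text{s.t.}\quad XX^T=I,\ \ X^TX=I,$$

and its Lagrangian dual, which after a change of sign in the multipliers reads

$$\text{DQAPO}\qquad \max\ -\operatorname{tr}S-\operatorname{tr}T\quad\text{s.t.}\quad H(S,T)\succeq0,\ \ S=S^T,\ \ T=T^T.$$

**Theorem 1** ([3]) *For symmetric $A$ and $B$, the problems* QAPO *and* DQAPO *both have optimal value $\sum_i\sigma_i\lambda_i$, and both attain it.*

We do not rely on this theorem. It is recovered in Remark 5.

## 3 Trust Region Relaxation

The matrices $XX^T$ and $X^TX$ have the same eigenvalues, so (1) is the same problem as

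$$\text{QAPT}\qquad \mu^{\mathrm{Tr}}:=\min\ \operatorname{tr}AXBX^T\quad\text{s.t.}\quad XX^T\preceq I,\ \ X^TX\preceq I.$$

Its Lagrangian dual is

$$\text{DQAPT}\qquad \mu^{DT}:=\max\ -\operatorname{tr}S-\operatorname{tr}T\quad\text{s.t.}\quad H(S,T)\succeq0,\ \ S\succeq0,\ \ T\succeq0.$$

Taking the inner product of (2) with $\operatorname{vec}(X)$ gives

$$\operatorname{tr}AXBX^T+\operatorname{tr}S+\operatorname{tr}T=\operatorname{vec}(X)^TH(S,T)\operatorname{vec}(X)+\operatorname{tr}S(I-XX^T)+\operatorname{tr}T(I-X^TX). \tag{3}$$

When $X$ and $(S,T)$ are feasible, each of the three terms on the right is nonnegative. This is weak duality, $\mu^{\mathrm{Tr}}\ge\mu^{DT}$. The next lemma supplies multipliers that give equality.

**Lemma 2** *Let $p,q\in\mathbb R^n$ be nonnegative vectors that are both nonincreasing or both nondecreasing. Then there are nonnegative $s,t\in\mathbb R^n$ such that $p_iq_j\le s_i+t_j$ for all $i,j$, with equality when $i=j$.*

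**Proof.** Reversing the indices if necessary, assume that $p$ and $q$ are nonincreasing. Put $p_{n+1}=q_{n+1}=0$ and $w_{kl}:=(p_k-p_{k+1})(q_l-q_{l+1})\ge0$ for $1\le k,l\le n$. By telescoping,

$$p_iq_j=\sum_{k\ge i,\ l\ge j}w_{kl}. \tag{4}$$

Define, summing over pairs $(k,l)$,

$$s_i:=\sum_{i\le k\le l}w_{kl},\qquad t_j:=\sum_{j\le l<k}w_{kl}. \tag{5}$$

A term of (4) occurs in $s_i$ if $k\le l$, and in $t_j$ if $l<k$. When $i=j$, these two groups of terms are exactly $s_i$ and $t_i$. ∎

**Theorem 3** *For symmetric $A$ and $B$, strong duality holds for* QAPT *and* DQAPT*:*

$$\mu^{\mathrm{Tr}}=\mu^{DT}=\sum_{i=1}^n\min\{0,\sigma_i\lambda_i\},$$

*and both values are attained.*

**Proof.** For all $i,j$ we have

$$(-\sigma_i\lambda_j)_+=(\sigma_i)_+(-\lambda_j)_++(-\sigma_i)_+(\lambda_j)_+ .$$

The vectors $\sigma_+$ and $(-\lambda)_+$ are nonincreasing, while $(-\sigma)_+$ and $\lambda_+$ are nondecreasing. Applying Lemma 2 to each pair and adding the results, we obtain $s,t\ge0$ with

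$$(-\sigma_i\lambda_j)_+\le s_i+t_j\quad\text{for all }i,j,\qquad\text{with equality when }i=j. \tag{6}$$

Let $\epsilon_i=1$ if $\sigma_i\lambda_i<0$ and $\epsilon_i=0$ otherwise, and set

$$X=V\operatorname{Diag}(\epsilon)U^T,\qquad S=V\operatorname{Diag}(s)V^T,\qquad T=U\operatorname{Diag}(t)U^T. \tag{7}$$

Then $X$ is feasible for QAPT, and $S,T\succeq0$. The vectors $u_j\otimes v_i$ form an orthonormal basis of eigenvectors of $H(S,T)$. The corresponding eigenvalues $\sigma_i\lambda_j+s_i+t_j$ are nonnegative by (6), so $(S,T)$ is feasible for DQAPT. Finally, the equality in (6) gives

$$\operatorname{tr}AXBX^T=\sum_i\min\{0,\sigma_i\lambda_i\}=-\sum_i(s_i+t_i)=-\operatorname{tr}S-\operatorname{tr}T .$$

By weak duality, both $X$ and $(S,T)$ are optimal. ∎

The generalized Hoffman-Wielandt inequality [2, Theorem 4] now follows.

**Corollary 4** *If $A$ and $B$ are symmetric and $XX^T\preceq I$, then*

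$$\sum_{i=1}^n\min\{0,\sigma_i\lambda_i\}\ \le\ \operatorname{tr}AXBX^T\ \le\ \sum_{i=1}^n\max\{0,\sigma_i\lambda_{n+1-i}\},$$

*and each bound is attained by some such $X$.*

**Proof.** The lower bound is Theorem 3. For the upper bound apply that theorem to $A$ and $-B$, noting that the eigenvalues of $-B$ in nondecreasing order are $-\lambda_n,\dots,-\lambda_1$. ∎

**Remark 5** Lemma 2 also proves Theorem 1. Apply it to $p_i=\sigma_i-\sigma_n$ and $q_j=\lambda_n-\lambda_j$, and put $s_i'=s_i-\lambda_n\sigma_i$ and $t_j'=t_j+\sigma_nq_j$. Then

$$\sigma_i\lambda_j+s_i'+t_j'=s_i+t_j-p_iq_j\ge0,$$

with equality when $i=j$. Hence $S=V\operatorname{Diag}(s')V^T$ and $T=U\operatorname{Diag}(t')U^T$ are feasible for DQAPO, with value $\sum_i\sigma_i\lambda_i$. This is also the value of $X=VU^T$ in QAPO. Weak duality again follows from (3), whose last two terms vanish for orthogonal $X$.

### 3.1 Necessary and Sufficient Optimality Conditions

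The optimality conditions of [2, Theorem 9] describe when the right side of (3) vanishes. They can therefore be obtained without the semidefinite dual of DQAPT, which is used in [2].

**Theorem 6** *Let $A$ and $B$ be symmetric. A matrix $X$ is optimal for* QAPT *if and only if there are $S\succeq0$ and $T\succeq0$ such that*

$$\begin{aligned}
XX^T&\preceq I,\\
\operatorname{tr}S(I-XX^T)=\operatorname{tr}T(I-X^TX)&=0,\\
AXB+SX+XT&=0,\\
H(S,T)&\succeq0.
\end{aligned}$$

*The pair $(S,T)$ in* (7) *serves for every optimal $X$.*

**Proof.** Suppose the conditions hold. Then $X$ and $(S,T)$ are feasible, and by (2) the right side of (3) is zero. Weak duality shows that $X$ is optimal.

Conversely, let $X$ be optimal and take $(S,T)$ from (7). By Theorem 3 the left side of (3) is zero, so each of the three nonnegative terms on the right is zero. Since $H(S,T)\succeq0$, the vanishing of the first term forces $H(S,T)\operatorname{vec}(X)=0$. By (2), this says that $AXB+SX+XT=0$. ∎

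Summing over $l$ in (5) gives $s_i=\sum_{k\ge i}(p_k-p_{k+1})q_k$, and then $t_i=p_iq_i-s_i$. So the eigenvalues of the optimal $S$ and $T$ in (7) can be computed from the sorted eigenvalues of $A$ and $B$ in $O(n)$ arithmetic operations.

**Example 7** Take $A=\operatorname{Diag}(2,1)$ and $B=\operatorname{Diag}(-3,-1)$, as in [2, Example 8]. Only the pair $p=(2,1)$, $q=(3,1)$ contributes, and

$$(w_{kl})=\begin{pmatrix}2&1\\2&1\end{pmatrix}.$$

The entries on and above the diagonal give $s=(4,1)$, and the entry below it gives $t=(2,0)$. Thus $X=I$ is optimal, with value $-7$. These are the multipliers found in [2] by solving a system of linear inequalities.
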